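\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Anticipative filtering by Bayes' formula]
{On the anticipative nonlinear filtering equations:\\ a short proof by Bayes' formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

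\begin{abstract}
Lin, Liu and Tindel obtained Kushner--FKK and Zakai equations for a diffusion
whose Gaussian initial value is correlated with the observation noise. We give a
short proof of their theorem, under their assumptions on the correlation, for a
strong solution with Borel coefficients satisfying mild integrability
conditions. The likelihood is computed in closed form by Bayes' formula. The
proof uses no enlargement of filtration formula, no criterion for exponential
martingales and no theorem of filtering theory.
\end{abstract}

\maketitle

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Filtering is the task of computing the conditional law of a hidden signal, given
a noisy record of it. Here the signal $X$ takes values in $\RR^m$, the
observation $Z$ takes values in $\RR^n$, and for $0\le t\le T$
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t a(X_s)\,ds+W_t,\qquad Z_t=\int_0^t h(X_s)\,ds+N_t,
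\end{equation}
where $W$ and $N$ are standard Brownian motions under a probability $\PP$. When
$X_0$, $W$ and $N$ are independent, the conditional law solves the Kushner--FKK
equation \cite{FKK}, and an unnormalized version of it solves Zakai's equation
\cite{Zakai}.

The problem is called anticipative when $X_0$ is correlated with $N$. The noise
then fails to be a martingale in any filtration to which the signal is adapted.
A linear instance was solved by Aase, Bjuland and {\O}ksendal \cite{ABO}. The
main theorem of Lin, Liu and Tindel \cite[Theorem 3.3]{LLT} provides both filter
equations for the nonlinear system \eqref{eq:model}. Their setting, collected
from \cite[Hypothesis 1.1, Lemmas 2.1 and 3.1]{LLT}, is the following.

\begin{hyp}\label{hyp:gauss}
The family $(X_0,W,N)$ is centered Gaussian, $W$ is independent of $(X_0,N)$,
and $\rho(t)=\EE[N_tX_0^\top]$ belongs to $C^2([0,T];\RR^{n\times m})$. The
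covariance $\Sigma$ of $X_0$ may be singular. We are given a differentiable
function $g:[0,T]\to\RR^{n\times m}$ with $g(0)=0$ and
\begin{equation}\label{eq:g}
g'(t)S_t=\rho'(t),\qquad\text{where}\quad
S_t=\Sigma-\int_0^t\rho'(s)^\top\rho'(s)\,ds .
\end{equation}
\end{hyp}

The coefficients of the filter equations are built from $g$, so the theorem
presupposes that $g$ exists. Remark \ref{rem:g} says exactly when it does. The
conditions on $a$ and $h$ are left implicit in \cite{LLT}. We use the following
ones, which give a meaning to the likelihood and to the conditional expectations
in the statement. They hold, for instance, if $a$ is Lipschitz and $h$ is Borel
with polynomial growth.

\begin{hyp}\label{hyp:int}
The functions $a$ and $h$ are Borel, $X$ is a strong solution of its equation,
and
\[
\EE\int_0^T\big(|a(X_s)|+|h(X_s)|\big)\,ds<\infty,\qquad
\int_0^T|h(X_s)|^2\,ds<\infty\quad\text{a.s.}
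\]
\end{hyp}

The proof in \cite{LLT}, which is the only one we know of, first finds the drift
of $N$ in the filtration enlarged by $X_0$. It then rewrites \eqref{eq:model} as
an adapted system with correlated noises, and quotes the filtering theorem for
such systems from \cite{Xiong}. The first step can be shortened by means of the
classical enlargement formulas \cite{CMJ,Jacod}, but the last step still carries
real work. Indeed, the new observation function is unbounded as soon as
$\rho\ne0$. One has to prove that an exponential local martingale is a
martingale, apply Girsanov's theorem, and obtain estimates that allow
conditioning inside stochastic integrals; see \cite{CCC} and
\cite[Theorems 2.2 and 3.2]{GG}.

Our observation is that the drift introduced by the enlargement is removed again
by Girsanov's theorem, so that both operations can be omitted. Under Hypotheses
\ref{hyp:gauss} and \ref{hyp:int}, we prove the two filter equations (Theorem
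\ref{thm:main}) in two steps.

\smallskip\noindent
\emph{(a)} We \emph{define} the reference measure as the one under which $Z$ is
a Brownian motion independent of the signal. The density of $\PP$ is a ratio of
two Gaussian densities times a Cameron--Martin factor. Being a density process,
it is automatically a martingale, and one differentiation identifies it with the
likelihood of \cite{LLT}. This takes care of the anticipation (Section
\ref{sec:ref}).

\smallskip\noindent
\emph{(b)} We apply It\^o's formula under the reference measure and condition on
$Z$, by an argument that needs first moments only (Section \ref{sec:filter}).

\smallskip
The ingredients have a history, and our contribution is to combine them in this
way. The reference measure method goes back to \cite{KS,Zakai}. Changing the
measure to make a random variable independent of a Brownian motion is the
decoupling device of \cite{FI,AIS}, used in \cite{ADI} to derive enlargement
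formulas. The closest computation to (a) is the density of a Gaussian bridge in
\cite[Lemma 4.7]{SY}, which corresponds to $h=0$. In (b) we identify an
integrand by multiplying by the observation, a trick from the innovations
approach; see \cite[Section VI.8]{RW}. For non-anticipative models, Zakai's
equation was obtained without a finite energy condition in \cite{KL}. We do not
revisit the linear, stability and Volterra results of \cite{LLT}.

Besides basic It\^o calculus, the proof uses two textbook facts about an
$n$-dimensional Brownian motion $Z$ \cite[Chapters VIII and V]{RY}.

\smallskip\noindent
\emph{Cameron--Martin formula.} For a deterministic $u\in L^2([0,t];\RR^n)$, the
law of $Z+\int_0^\cdot u_s\,ds$ on $[0,t]$ has density
$\exp(\int_0^tu_s^\top dZ_s-\frac12\int_0^t|u_s|^2ds)$ with respect to the law
of $Z$.

\smallskip\noindent
\emph{Martingale representation.} Every martingale in the completed filtration
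of $Z$ has a version equal to a constant plus $\int_0^\cdot\psi_s\,dZ_s$, with
$\psi$ predictable and $\int_0^T|\psi_s|^2ds<\infty$ a.s.

\begin{notation}
We write $\cf_t=\sigma(X_0,W_s,N_s;\,s\le t)$ and
$\cf^Z_t=\sigma(Z_s;\,s\le t)$, both completed. Conditional expectations given
$\cf^Z_t$ are taken in their optional versions. Gradients are row vectors. The
range of $\Sigma$ is denoted by $E$. Since everything is a functional of
$(X_0,W,N)$, we take this triple to be the coordinate map on
$\Omega=E\times C([0,T];\RR^{m+n})$.
\end{notation}

\section{The reference measure}\label{sec:ref}

In this section we compute the likelihood. We begin with the objects in terms of
which the theorem of \cite{LLT} is stated.

\begin{notation}\label{not:U}
Set $p=(\rho'')^\top$, $r=-g'(\rho')^\top$ and
$\bar X_t=X_0+\int_0^tp(s)N_s\,ds$. The augmented signal is $U=(X,\bar X,N)$,
with values in $\RR^d$, $d=2m+n$. Omitting the time argument of $b$ and $k$, we
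put
\[
b(U_t)=\begin{bmatrix}a(X_t)\\ p(t)N_t\\ g'(t)\bar X_t+r(t)N_t\end{bmatrix},
\qquad
\sigma=\begin{bmatrix}I_m\\0\\0\end{bmatrix},\qquad
c=\begin{bmatrix}0\\0\\I_n\end{bmatrix},
\]
\[
k(U_t)=h(X_t)+g'(t)\bar X_t+r(t)N_t,\qquad
M_t=\exp\Big(\int_0^tk(U_s)^\top dZ_s-\frac12\int_0^t|k(U_s)|^2ds\Big).
\]
\end{notation}

The anticipation enters through the residual of $X_0$ after regression on the
past of $N$:
\begin{equation}\label{eq:Y}
Y_t=X_0-\int_0^t\rho'(s)^\top dN_s=\bar X_t-\rho'(t)^\top N_t .
\end{equation}
The second equality is an integration by parts. It defines $Y$ pathwise and
shows that $k(U_t)=h(X_t)+g'(t)Y_t$.

\begin{lemma}\label{lem:Y}
Assume Hypothesis \ref{hyp:gauss} and let $t\le T$. Then $Y_t$ is independent of
$(W_s,N_s)_{s\le t}$ and has law $\mathcal N(0,S_t)$. Moreover, $Y_t$ takes
values in $E$, and $S_t$ is invertible as a map from $E$ to $E$.
\end{lemma}

\begin{proof}
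For $s\le t$ we have $\EE[N_sY_t^\top]=\rho(s)-\int_0^s\rho'(u)\,du=0$ and
$\EE[W_sY_t^\top]=0$. Since the family is Gaussian, the independence follows.
Thus $X_0$ is the sum of the independent vectors $Y_t$ and
$\int_0^t(\rho')^\top dN$, and $Y_t$ has covariance $S_t$.

If $\Sigma v=0$, then $X_0^\top v=0$ and $\rho(\cdot)v=0$. Hence $(\rho')^\top$,
$p$, $Y_t$ and $S_t$ take values in $E$. Restrict $S_t$, $\rho$ and $g$ to $E$,
where $S_0=\Sigma$ is invertible. Before the first zero of $\det S_t$, relation
\eqref{eq:g} gives $(\log\det S_t)'=-\tr(\rho'(t)^\top g'(t))$, that is,
\[
\log\det S_t=\log\det\Sigma-\tr\big(\rho'(t)^\top g(t)\big)
+\int_0^t\tr\big(p(s)g(s)\big)\,ds .
\]
The right side is bounded on $[0,T]$, so there is no such zero.
\end{proof}

Let $\varphi_t$ be the density of $\mathcal N(0,S_t)$ on $E$, with $\varphi_t=1$
if $E=\{0\}$. It is positive, and \eqref{eq:g} gives
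\begin{equation}\label{eq:score}
-\nabla\log\varphi_t(y)\,\rho'(t)^\top=\big(\rho'(t)S_t^{-1}y\big)^\top
=\big(g'(t)y\big)^\top,\qquad y\in E .
\end{equation}

Define $\tP$ as the law of $(X_0,W,Z^0-\int_0^\cdot h(X_s)\,ds)$, where $Z^0$ is
a Brownian motion independent of $(X_0,W)$. Under $\tP$ the pair $(X_0,W)$ keeps
its law, and $(W,Z)$ is a Brownian motion independent of $X_0$. The next lemma
shows that $\tP$ is the measure of \cite[Notation 3.2]{LLT}, which is defined
there by $d\tP/d\PP|_{\cf_t}=M_t^{-1}$.

\begin{lemma}\label{lem:M}
Under Hypotheses \ref{hyp:gauss} and \ref{hyp:int}, the measures $\PP$ and $\tP$
are equivalent, and
\begin{equation}\label{eq:M}
\frac{d\PP}{d\tP}\Big|_{\cf_t}
=\frac{\varphi_t(Y_t)}{\varphi_0(X_0)}\,
\exp\Big(\int_0^th(X_s)^\top dZ_s-\frac12\int_0^t|h(X_s)|^2ds\Big)=M_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $\PP^0$ be the product of the laws of $X_0$, $W$ and $N$. The path
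$(W_s,N_s)_{s\le t}$ has the same law under $\PP$ and $\PP^0$. Given this path,
$X_0$ has density $\varphi_t(\,\cdot-\int_0^t(\rho')^\top dN)$ under $\PP$, by
Lemma \ref{lem:Y}, and density $\varphi_0$ under $\PP^0$. So the ratio in
\eqref{eq:M} is $d\PP/d\PP^0$ on $\cf_t$. The exponential is $d\PP^0/d\tP$ on
$\cf_t$, by the Cameron--Martin formula applied conditionally on $(X_0,W)$. Both
factors are positive, which proves the equivalence and the first equality.

Call the product $D_t$. As a density process, $D$ is a $\tP$-martingale. It is
positive and continuous, and $D_0=1$. Hence $\log D$ has local martingale part
$\int D^{-1}dD$. On the other hand, $dN=dZ-h(X)\,dt$, so the local martingale
part of $Y$ under $\tP$ is $-\int(\rho')^\top dZ$. By It\^o's formula and
\eqref{eq:score}, that of $\log D$ is therefore
\[
\int_0^t\big(g'(s)Y_s+h(X_s)\big)^\top dZ_s=\int_0^tk(U_s)^\top dZ_s .
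\]
It follows that $dD_t=D_t\,k(U_t)^\top dZ_t$, that is, $D=M$.
\end{proof}

Equivalent measures have the same semimartingales and the same stochastic
integrals. The integrals against $Z$, including the one defining $M$, may thus
be read under either measure.

\section{Anticipative filtering equations}\label{sec:filter}

We now work under $\tP$, and write $\hat G_t=\tE[G_t\,|\,\cf^Z_t]$. The
following lemma describes the effect of this conditioning on an It\^o process.

\begin{lemma}\label{lem:proj}
Assume Hypotheses \ref{hyp:gauss} and \ref{hyp:int}. Let $G$ be a real It\^o
process with $dG=\alpha\,dt+\beta\,dZ+\gamma\,dW$. Suppose that $|G|\le CM$ for
a constant $C$, and that $\tE\int_0^T(|\alpha_s|+|\beta_s|)\,ds<\infty$. Then
$\int_0^T|\hat\beta_s|^2ds<\infty$ a.s., and
\[
\hat G_t=\hat G_0+\int_0^t\hat\alpha_s\,ds+\int_0^t\hat\beta_s\,dZ_s .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The drift.} The local martingale $G-\int_0^\cdot\alpha_s\,ds$ is
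dominated by $CM+\int_0^T|\alpha_s|\,ds$. Since $M$ is a martingale on $[0,T]$,
this bound is uniformly integrable over stopping times, and the local martingale
is a martingale. For $s\le t$ and $\Gamma\in\cf^Z_s$ we get
\[
\tE[\mathbf 1_\Gamma(\hat G_t-\hat G_s)]=\tE[\mathbf 1_\Gamma(G_t-G_s)]
=\int_s^t\tE[\mathbf 1_\Gamma\alpha_u]\,du
=\int_s^t\tE[\mathbf 1_\Gamma\hat\alpha_u]\,du .
\]
So $\hat G-\int_0^\cdot\hat\alpha_s\,ds$ is an $\cf^Z$-martingale. Note that the
integrability of $\beta$ has not been used.

\emph{Step 2: The integrand.} By martingale representation,
$d\hat G=\hat\alpha\,dt+\psi\,dZ$ for some $\psi$. Fix $j\le n$ and $R>0$, and
set $\tau=T\wedge\inf\{t:|Z_t|\ge R\}$ and $\zeta_t=Z^j_{t\wedge\tau}$. By the
product rule, $\zeta\hat G$ has drift
\[
\zeta\hat\alpha+\mathbf 1_{[0,\tau]}\psi^j .
\]
Likewise $\zeta G$ has the integrable drift
$\zeta\alpha+\mathbf 1_{[0,\tau]}\beta^j$, and $|\zeta G|\le RCM$. Step 1 applies
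to $\zeta G$, and shows that its conditional expectation $\zeta\hat G$ has drift
\[
\zeta\hat\alpha+\mathbf 1_{[0,\tau]}\hat\beta^j .
\]
The drift of a continuous semimartingale is unique, so $\psi^j=\hat\beta^j$
almost everywhere on $[0,\tau]$. Letting $R\to\infty$ finishes the proof.
\end{proof}

For $f\in C^2_b(\RR^d)$, put
\[
Lf=\frac12\sum_{i,j=1}^d(cc^\top+\sigma\sigma^\top)_{ij}\,\partial^2_{ij}f
+\sum_{i=1}^db_i\,\partial_if,\qquad Bf=\nabla f\,c+fk^\top .
\]
We can now state and prove \cite[Theorem 3.3]{LLT}.

\begin{theorem}\label{thm:main}
Let $(X,Z)$ solve \eqref{eq:model} under Hypotheses \ref{hyp:gauss} and
\ref{hyp:int}, and let $U$ be as in Notation \ref{not:U}. The following holds on
$[0,T]$ for every $f\in C^2_b(\RR^d)$.

\smallskip\noindent
(a) The filter $\la\pi_t,f\ra=\EE[f(U_t)\,|\,\cf^Z_t]$ satisfies
\[
\la\pi_t,f\ra=\la\pi_0,f\ra+\int_0^t\la\pi_s,Lf\ra\,ds
+\int_0^t\big(\la\pi_s,Bf\ra-\la\pi_s,f\ra\la\pi_s,k^\top\ra\big)\,d\nu_s,
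\]
where $\nu_t=Z_t-\int_0^t\la\pi_s,k\ra\,ds$.

\smallskip\noindent
(b) The unnormalized filter $\la V_t,f\ra=\tE[M_tf(U_t)\,|\,\cf^Z_t]$ satisfies
\[
\la V_t,f\ra=\la V_0,f\ra+\int_0^t\la V_s,Lf\ra\,ds+\int_0^t\la V_s,Bf\ra\,dZ_s .
\]
\end{theorem}

\begin{proof}
We start with (b). Since $dN=dZ-h(X)\,dt$, the definitions give
\[
dU=(b-ck)(U)\,dt+c\,dZ+\sigma\,dW,\qquad dM=M\,k(U)^\top dZ .
\]
In It\^o's formula for $Mf(U)$, the covariation term $M\,\nabla f\,ck\,dt$
cancels the contribution of the drift $-ck$. What remains is
\[
d\big(Mf(U)\big)=M\,Lf(U)\,dt+M\,Bf(U)\,dZ+M\,\nabla f(U)\,\sigma\,dW .
\]
Clearly $|Mf(U)|\le\|f\|_\infty M$. Since $g'(t)Y_t=\rho'(t)S_t^{-1}Y_t$, there
is a constant $C$ such that
\[
\tE\int_0^TM_s\big(|Lf|+|Bf|\big)(U_s)\,ds
\le C\,\EE\int_0^T\big(1+|a(X_s)|+|h(X_s)|+|N_s|+|Y_s|\big)\,ds<\infty .
\]
Lemma \ref{lem:proj} with $G=Mf(U)$ now yields (b).

To prove (a), let $\Lambda_t=\la V_t,1\ra$, the density of $\PP$ with respect to
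$\tP$ on $\cf^Z_t$. It is a continuous martingale with $\Lambda_T>0$, so it never
vanishes. Bayes' rule gives $\la V_t,F\ra=\Lambda_t\la\pi_t,F\ra$ whenever
$\EE|F(U_t)|<\infty$. This covers $F=f$ for all $t$, and $F=Lf,\,Bf,\,k$ for
almost all $t$. Write $\kappa_t=\la\pi_t,k\ra$. Taking $f=1$ in (b) gives
$d\Lambda=\Lambda\kappa^\top dZ$, and hence
$d(\Lambda^{-1})=-\Lambda^{-1}\kappa^\top d\nu$. By (b) and the product rule for
$\la\pi,f\ra=\Lambda^{-1}\la V,f\ra$,
\[
d\la\pi,f\ra=\la\pi,Lf\ra\,dt+\la\pi,Bf\ra\,dZ
-\la\pi,f\ra\,\kappa^\top d\nu-\la\pi,Bf\ra\,\kappa\,dt .
\]
As $d\nu=dZ-\kappa\,dt$, this is (a).
\end{proof}

We close with two remarks, neither of which was needed in the proof.

\begin{remark}
The enlargement result of \cite[Lemmas 2.1 and 3.1]{LLT} is a consequence of
Lemma \ref{lem:M}. Indeed, $d\PP=M_T\,d\tP$, so Girsanov's theorem shows that
$(W,\tilde N)$ is an $(\cf_t)$-Brownian motion under $\PP$, where
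\[
\tilde N_t=Z_t-\int_0^tk(U_s)\,ds
=N_t-g(t)X_0-\int_0^t\big[(g(t)-g(s))p(s)+r(s)\big]N_s\,ds .
\]
The second expression comes from integrating $g'\bar X$ by parts, and its kernel
is the function $\lambda(t,s)$ of \cite{LLT}. In the same way,
$d\Lambda=\Lambda\kappa^\top dZ$ shows that $\nu$ is an $(\cf^Z_t)$-Brownian
motion under $\PP$.
\end{remark}

\begin{remark}\label{rem:g}
A function $g$ as in Hypothesis \ref{hyp:gauss} exists if and only if $S_T$ is
invertible on $E$. Necessity is part of Lemma \ref{lem:Y}. For sufficiency, note
that $S_t\ge S_T$, and take $g'=\rho'S^{-1}$ on $E$ and $g'=0$ on $\ker\Sigma$.
The assertion in \cite[Corollary 2.3]{LLT} that $g$ always exists needs this
proviso: for $m=n=1$ and $X_0=N_T$, relation \eqref{eq:g} forces
$g'(t)=(T-t)^{-1}$.

When the proviso fails, there is no reference measure on $\cf_T$ either. To see
this, take $v\in E\setminus\{0\}$ with $S_Tv=0$. Then $v^\top Y_T=0$ almost
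surely, which means
\[
\int_0^T(\rho'(s)v)^\top dZ_s=v^\top X_0+\int_0^T(\rho'(s)v)^\top h(X_s)\,ds .
\]
Suppose that $(W,Z)$ were an $(\cf_t)$-Brownian motion under a probability
absolutely continuous with respect to $\PP$. The left side would then be
independent of the right side and have variance $v^\top\Sigma v>0$, which is
impossible. In this degenerate case Theorem \ref{thm:main} still applies on every
interval $[0,T']$ such that $S_{T'}$ is invertible on $E$.
\end{remark}

\end{document}
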